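# Nesting under two scores: the price of pooling for log score and CRPS at once

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes pool of forecasters trails each member by at most $\log(1/\pi_i)$ in cumulative log score. We ask what it costs to hold a CRPS guarantee as well. For outcomes in $[0,1]$, every pool that keeps a unanimous median, and hence every mixture, can be forced into linear regret under one of the two scores. A different pool has regret at most $\log(1/\pi_i)+a$ under the log score and $\frac12(\log(1/\pi_i)+b)$ under CRPS, the latter in every monotone $L$-Lipschitz coordinate on $[0,1]$ at once. For integer $L$, this is possible for all numbers of forecasters and all priors if and only if $e^{-a}+Le^{-b}\le1$. The same lower-bound argument answers a question of Chernov and Vovk: their regret bound $\log(MN)$, for $M$ proper 1-mixable scores and $N\ge2$ experts, is optimal to within $\log\frac{N}{N-1}$. On the real line, one pool has bounded regret under both scores when the forecasts have a tail envelope of bounded integral. The constant there is not claimed to be sharp.

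## 1 Introduction

A forecaster who pools several models usually sets the weights by one score and reports two. The weighting score comes with a guarantee. This paper prices a guarantee for the other.

The question comes from a recent paper that treats conformal prediction as one operator in a grammar of transforms, cited here as [G]. There a forecaster is a *chain* of invertible maps, and a *pool* combines chains online. Proposition 4 of [G] bounds the log-score cost of admitting further chains to a Bayes pool. The paper has no counterpart for the continuous ranked probability score (CRPS). It tries a CRPS-weighted pool and finds that neither weighting is uniformly better.

The grammar raises a second issue. Log-score regret is the same at every position in a chain, because Jacobians cancel. CRPS regret changes with the coordinate. Lemma 1 of [G] gives each pullback a Lipschitz budget, so one can ask for a CRPS guarantee in every coordinate within a budget.

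Each score is well understood alone. For outcomes in $[0,1]$ and $N$ chains, V'yugin and Trunov (2019) obtain CRPS regret $\frac12\log N$. The closest work on several scores is Chernov and Vovk (2009). For binary outcomes and $M$ proper 1-mixable scores, they obtain regret $\log(MN)$ under all of them. They leave open whether the dependence on $M$ is optimal, and we know of no later answer.

We prove three claims for outcomes in $[0,1]$, all in the worst case over chains and data.

1. No rule for choosing mixture weights serves both scores (Proposition 1).
2. A pool that is not a mixture does. It pays $\frac12\log L$ to cover all coordinates of budget $L$, without being told $L$ (Theorem 4).
3. For integer $L$, its prices are optimal up to replacing $N$ by $N-1$ under a uniform prior (Theorem 7). Among guarantees of the form stated in the abstract, they are exactly optimal (Corollary 8).

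Section 4 answers the question of Chernov and Vovk in their own setting. Appendix A gives a two-score guarantee for unbounded outcomes.

## 2 The pool as an operator

A *forecast* is a probability density on $[0,1]$, finite everywhere and bounded away from zero. Its distribution function, written with the matching capital, is then an invertible transform. In round $t$, chains $i=1,\dots,N$ announce forecasts $f_{t,i}$, where $N\ge2$. The pool announces $p_t$, a deterministic function of everything announced so far. Then $y_t$ is revealed. A *guarantee* must hold for all sequences of forecasts and outcomes, at every horizon. We call the guaranteed bound a *price*.

The regrets against chain $i$ under the log score, and under squared error at a threshold $x$, are

$$R_i^{\log}=\sum_t\log\frac{f_{t,i}(y_t)}{p_t(y_t)},\qquad R_i(x)=\sum_t\Big[(P_t(x)-1\{y_t\le x\})^2-(F_{t,i}(x)-1\{y_t\le x\})^2\Big].$$

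A *link* is an absolutely continuous nondecreasing map $\varphi$ of $[0,1]$ onto itself. It has *budget* $L$ if $\varphi'\le L$. Put

$$R_i^{\varphi}=\int_0^1R_i(x)\,\varphi'(x)\,dx .$$

The identity is the only link of budget one, and it gives the ordinary CRPS regret. A strictly increasing link gives the CRPS regret after forecasts and outcomes are mapped through it. This is the threshold-weighted CRPS (Gneiting and Ranjan, 2011; Allen et al., 2023).

Allowing flat pieces changes no guarantee, since $(1-\epsilon)\varphi+\epsilon\,\mathrm{id}$ is strictly increasing and stays within the budget. A link is fixed over time, but it may be chosen after the data are seen.

Say that a pool *keeps the median* if $P_t(x)=\frac12$ whenever $F_{t,i}(x)=\frac12$ for every $i$. Every mixture does, whatever its weights, and this includes all the pools of [G]. So do quantile averages and the aggregating rule of V'yugin and Trunov.

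**Proposition 1 (No weighting serves both scores).** *There are two constant forecasts such that, on iid uniform outcomes, every measurable pool that keeps the median has*

$$\mathbb E R_1^{\log}+\mathbb E R_2^{\mathrm{id}}\ge T/384\quad\text{after }T\text{ rounds}.$$

*Proof.* Let $F_1(x)-x$ and $F_2(x)-x$ be tents of height $\frac14$ with apex at $x=\frac14$, on the bases $[0,1]$ and $[\frac18,\frac58]$ respectively. Both densities are at least $\frac13$ and both medians are $\frac14$. The squared $L^2$ norms of the tents are $\frac1{48}$ and $\frac1{96}$, and the first has area $\frac18$.

Fix a round, and let $d=\sup|P-F_1|$. On each side of $\frac14$, both $P$ and $F_1$ have mass $\frac12$, and the conditional law under $F_1$ is uniform. The expected log regret against chain 1 is therefore $\frac14D_-+\frac34D_+$. Here $D_\pm$ is the relative entropy of the uniform law with respect to the conditional law under $P$ on that side. On one side the conditional distribution functions differ by $2d$. Pinsker's inequality makes the expected log regret at least $\frac14\cdot2(2d)^2=2d^2$.

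The expected CRPS regret against chain 2 is

$$\|P-\mathrm{id}\|_2^2-\tfrac1{96}\ \ge\ \tfrac1{48}-2d\cdot\tfrac18-\tfrac1{96}.$$

The sum is at least $2d^2-\frac d4+\frac1{96}\ge\frac1{384}$. ∎

In particular the Bayes pool has linear CRPS regret. A pool that serves both scores must sometimes overrule all of its chains on a point where they agree.

We build one by defensive forecasting, a fixed-point method that goes back to Levin (1976) and was applied to several scores by Chernov and Vovk (2009). Two lemmas prepare it. The case $\eta=2$ of the first is standard.

**Lemma 2 (One threshold).** *Let $q,\theta\in[0,1]$ and $\eta>0$, with $2\eta\,u(1-u)\le1$ for all $u$ between $q$ and $\theta$. If $\omega$ is Bernoulli$(q)$, then*

$$\mathbb E\exp\big(\eta[(q-\omega)^2-(\theta-\omega)^2]\big)\le1 .$$

*The choice $\eta=2$ is always allowed.*

*Proof.* The cases $q\in\{0,1\}$ are immediate. Otherwise the expectation equals one at $\theta=q$. Its derivative in $\theta$ has the sign of $2\eta(\theta-q)-(\operatorname{logit}\theta-\operatorname{logit}q)$. The logit has slope $1/(u(1-u))\ge2\eta$ on the relevant interval, so the expectation does not increase as $\theta$ moves away from $q$. ∎

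**Lemma 3 (An equalizing density exists).** *Let $J$ be a compact interval, and let $g$ be finite, integrable and bounded below by a positive constant on $J$. For each probability law $P$ on $J$, let $S(P,\cdot)\ge0$ be Lipschitz, and let $P\mapsto S(P,\cdot)$ be continuous from the weak topology to the uniform norm. Then some $P$ has a finite positive density $p$ with*

$$\frac{g(y)}{p(y)}+S(P,y)=v\quad\text{for every }y\in J,\qquad v=\int_Jg+\int S(P,\cdot)\,dP .$$

*Proof.* Send $P$ to the normalization of the measure $g\,dy+S(P,y)\,dP(y)$. This is a continuous self-map of the compact convex set of laws on $J$. By the Schauder–Tychonoff theorem it has a fixed point, which satisfies

$$(v-S(P,y))\,dP(y)=g(y)\,dy.\tag{1}$$

The right side is positive on every subinterval, so $S\le v$ by continuity. Suppose $S(P,y_0)=v$. Then $v-S\le C|y-y_0|$, and (1) gives $dP\ge g\,dy/(C|y-y_0|)$, which has infinite mass. Hence $S<v$ everywhere, and we take $p=g/(v-S)$. ∎

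**Theorem 4 (One pool covers both scores).** *Let $\alpha_i,\beta_i>0$ with $\sum_i(\alpha_i+\beta_i)\le1$. There is a pool that guarantees, for every chain $i$ and every link $\varphi$,*

$$R_i^{\log}\le\log\frac1{\alpha_i},\qquad R_i^\varphi\le\frac12\Big(\log\frac1{\beta_i}+\int_0^1\varphi'\log\varphi'\Big).$$

*In particular $R_i^\varphi\le\frac12\log(L/\beta_i)$ for every link of budget $L$.*

*Proof.* Before a round, put $a_i=\alpha_i\exp R_i^{\log}$ and $b_i(x)=\beta_i\exp(2R_i(x))$, and let

$$V=\sum_ia_i+\sum_i\int_0^1 b_i(x)\,dx .$$

Initially $V\le1$. Apply Lemma 3 with $g=\sum_ia_if_i$ and

$$S(P,y)=\sum_i\int_0^1b_i(x)\exp\Big(2\big[(P(x)-1\{y\le x\})^2-(F_i(x)-1\{y\le x\})^2\big]\Big)dx .$$

The $b_i$ are bounded, so $S$ is Lipschitz in $y$. Weak convergence implies $L^1$ convergence of distribution functions, which gives the continuity in $P$. The resulting density is at least $g/v$, so it is a forecast. The pool announces it.

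Whatever the outcome $y$, the new value of $V$ is $g(y)/p(y)+S(P,y)=v$. Under $P$ the indicator $1\{y\le x\}$ is Bernoulli$(P(x))$. Lemma 2 and Fubini's theorem give $\int S\,dP\le\sum_i\int b_i$, so $v\le V$. Thus $V\le1$ at all times.

The log-score bound follows from $a_i\le1$. For the other, Jensen's inequality gives

$$2R_i^\varphi-\int\varphi'\log\varphi'=\int_{\varphi'>0}\varphi'\log\frac{e^{2R_i}}{\varphi'}\le\log\int_0^1e^{2R_i}\le\log\frac1{\beta_i}.\qquad∎$$

Budgets multiply when links are composed, so these prices add along a chain. Each fixed link of budget $L$ contributes $\frac12\log L$.

## 3 What a second score costs

Theorem 4 divides one unit of weight between the scores, as though they judged different sets of chains. Since they judge the same chains, one might expect to save most of that cost. We show that at most one chain's share can be saved.

The reason is that the pool can be made to pay under the scores one after another. The log score can single out a chain using detail too fine for CRPS to register. That chain is then set against all the others in a contest that both scores register.

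### 3.1 Races and succession

Write $H$ for entropy and $\operatorname{kl}$ for relative entropy between Bernoulli laws. The first lemma is the classical identity between Bayes regret and information.

**Lemma 5 (A race costs its entropy).** *Let $\theta_1,\dots,\theta_N\in(0,1)$ be distinct. Draw $I$ from $\rho$, then iid Bernoulli$(\theta_I)$ coins $\omega_t$. With $\bar\theta_t=\mathbb E[\theta_I\mid\omega_1,\dots,\omega_{t-1}]$,*

$$\sum_{t\le T}\mathbb E\operatorname{kl}(\theta_I,\bar\theta_t)\to H(\rho)\quad\text{as }T\to\infty.$$

*Proof.* By the chain rule the sum is $H(\rho)-H(I\mid\omega_1,\dots,\omega_T)$. The sample mean identifies $I$ with error probability tending to zero, so the last term vanishes by Fano's inequality. ∎

Now take any scores numbered $0,\dots,K$. Let $R_{k,j}$ be the regret against chain $j$ under score $k$, and suppose a pool guarantees $R_{k,j}\le\log(1/w_{k,j})$, with $w_{k,j}>0$. Put

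$$c_0=\sum_jw_{0,j},\qquad d_k=\sum_jw_{k,j}-\max_jw_{k,j},\qquad c_k=c_{k-1}+d_k .$$

The adversary plays stages $0,\dots,K$. At the start of each stage it secretly draws a *champion*, a pair consisting of a score and a chain.

- In stage 0 the champion is $(0,j)$ with probability $w_{0,j}/c_0$.
- In stage $k\ge1$, call the chain of the previous champion the *incumbent*. With probability $c_{k-1}/c_k$ the champion is retained. Otherwise it becomes $(k,j)$, where $j$ is drawn from the other chains with probability proportional to $w_{k,j}$.

Let $I_k$ be the champion's chain in stage $k$, and $\rho_k$ its law given the earlier stages. Given those stages, $I_k$ determines the champion. Every play below has finitely many branches.

**Lemma 6 (Succession).** *Suppose that for every $\varepsilon>0$ the stages can be played so that, for each $k$:*

*(a) given the earlier stages, the regret that the champion of stage $k$ accrues during that stage has expectation at least $H(\rho_k)-\varepsilon$;*

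*(b) the value $D_k$ of $\min_jR_{k,j}$ at the start of stage $k$ has expectation at least $-\varepsilon$.*

*Then $c_K\le1$.*

*Proof.* Let $X_k$ be the value of $R_{l,j}+\log w_{l,j}$ at the end of stage $k$, where $(l,j)$ is the champion of that stage. The guarantee says $X_K\le0$. By (a),

$$\mathbb EX_0\ge\sum_j\rho_0(j)\log\frac{w_{0,j}}{\rho_0(j)}-\varepsilon=\log c_0-\varepsilon .$$

In stage $k\ge1$, every $j$ other than the incumbent $i$ has $\rho_k(j)\le w_{k,j}/c_k$. Using (a) again,

$$\begin{aligned}\mathbb E[X_k\mid\text{earlier stages}]&\ge\rho_k(i)\big(X_{k-1}-\log\rho_k(i)\big)+\sum_{j\ne i}\rho_k(j)\Big(D_k+\log\frac{w_{k,j}}{\rho_k(j)}\Big)-\varepsilon\\&\ge\log c_k+\frac{c_{k-1}}{c_k}\big(X_{k-1}-\log c_{k-1}\big)+\frac{d_k}{c_k}D_k-\varepsilon .\end{aligned}$$

The coefficients in the last line are not random. Taking expectations and using (b), induction gives $\mathbb EX_K\ge\log c_K-(2K+1)\varepsilon$. Let $\varepsilon\to0$. ∎

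### 3.2 The prices are necessary

**Theorem 7 (Every score and every coordinate is paid for).** *Let $L\ge1$ and $\alpha_i,\beta_i>0$, and put $\beta^*=\max_i\beta_i$. Suppose a pool guarantees $R_i^{\log}\le\log(1/\alpha_i)$ and $R_i^\varphi\le\frac12\log(1/\beta_i)$ for every $i$ and every link of budget $L$. Then*

$$\sum_i\alpha_i+\lfloor L\rfloor\Big(\sum_i\beta_i-\beta^*\Big)\le1 .\tag{2}$$

*If the pool gives only the CRPS guarantees, (2) holds with $\beta^*$ in place of $\sum_i\alpha_i$.*

*Proof.* Let $K=\lfloor L\rfloor$ and $C_k=[\frac{k-1}K,\frac kK]$. Score 0 is the log loss, with $w_{0,j}=\alpha_j$. For $1\le k\le K$, score $k$ is

$$2K\int_{C_k}(P(x)-1\{y\le x\})^2dx,$$

with $w_{k,j}=\beta_j$. Its regret is $2R_j^\varphi$ for the link with slope $K$ on $C_k$. Inequality (2) is the statement $c_K\le1$, so it suffices to verify the hypotheses of Lemma 6.

We use parameters $\gamma$, $T$ and $\tau<1/(2K)$, chosen at the end. To *play a bin* means to choose an outcome in that bin at which the pool's density is at most its average over the bin.

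*Stage 0* is a single round. Cut $[0,\tau]$ into $N$ equal bins. Chain $j$ spreads mass $1-\tau$ uniformly on bin $j$ and mass $\tau$ uniformly on $[0,1]$. Play bin $I_0$. If the pool gives bin $j$ mass $m_j$, the champion's regret is at least $\log((1-\tau)/m_{I_0})$. Since $\sum_jm_j\le1$, Gibbs' inequality bounds its expectation below by $H(\rho_0)+\log(1-\tau)$.

*Stage $k\ge1$* has $T$ rounds. Choose distinct $\theta_j\in[\frac12-\gamma,\frac12+\gamma]$, giving the incumbent the largest. The left bin is $[0,\tau]$ and the right bin is $[\frac kK-\tau,\frac kK]$. Chain $j$ spreads mass $(1-\tau)\theta_j$ on the left bin, $(1-\tau)(1-\theta_j)$ on the right bin and $\tau$ on $[0,1]$, each uniformly. In each round toss a Bernoulli$(\theta_{I_k})$ coin $\omega$. Play the left bin if $\omega=1$ and the right bin otherwise.

Fix a round of this stage. In the gap between the bins, $1\{y\le x\}=\omega$ and $|F_j(x)-\theta_j|\le\tau$. For $1\le l\le k$, let $q_l$ be the average of $P$ over the part of $C_l$ in the gap. Then $q_l\le q_k$, because $P$ is monotone. By Jensen's inequality, the regret against chain $j$ under score $l$ is at least

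$$2(q_l-\omega)^2-2(\theta_j-\omega)^2-O(K\tau).$$

Given the past and $I_k=j$, this has expectation $2(\theta_j-q_l)^2-O(K\tau)$.

The pool gives the left bin mass at most $q_k$, and the right bin mass at most $1-q_k$. Under the same conditioning, the expected regret against chain $j$ under score 0 is therefore at least

$$\operatorname{kl}(\theta_j,q_k)+\log(1-\tau)\ \ge\ 2(\theta_j-q_k)^2-O(\tau),$$

by Pinsker's inequality.

So in all cases the champion's expected regret in this round, given the past and $I_k$, is at least $2(\theta_{I_k}-Q)^2-O(K\tau)$. Here $Q=q_k$ unless $I_k$ is the incumbent, in which case $Q$ takes a value that is at most $q_k$.

Now condition only on the earlier stages and the earlier coins. The incumbent has the largest $\theta_j$, so $\operatorname{Cov}(\theta_{I_k},Q)\le0$. Hence

$$2\,\mathbb E(\theta_{I_k}-Q)^2\ \ge\ 2\operatorname{Var}\theta_{I_k}\ \ge\ (1-4\gamma^2)\,\mathbb E\operatorname{kl}(\theta_{I_k},\bar\theta_t).$$

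The last step is Taylor's theorem, using $u(1-u)\ge\frac14-\gamma^2$ on the range of the $\theta_j$. Sum over the stage and apply Lemma 5. The champion's expected regret is at least

$$(1-4\gamma^2)\big(H(\rho_k)-o_T(1)\big)-O(TK\tau).$$

Only finitely many pairs of stage and incumbent occur. Choosing $\gamma$ small, then $T$ large, then $\tau$ small gives (a).

For (b), consider a round before stage $k$. Outside a part of $C_k$ of length at most $\tau$, every $x\in C_k$ has $1\{y\le x\}=1$ and $F_j(x)\ge1-\tau$. Every chain therefore loses $O(K\tau)$ under score $k$, while the pool's loss is nonnegative. So $D_k\ge-O(TK^2\tau)$, and (b) holds for small $\tau$.

For the last claim, omit score 0 and stage 0, and let score 1 open the succession. Its stage has no incumbent, $Q=q_1$ throughout, and the same estimates apply. Lemma 6 gives $\sum_i\beta_i+(K-1)(\sum_i\beta_i-\beta^*)\le1$. ∎

**Corollary 8 (The exact trade-off).** *Let $L\ge1$ be an integer and let $a,b$ be real. The following are equivalent.*

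*(i) For every $N$ and every positive prior $\pi$, some pool guarantees, for all $i$ and all links of budget $L$,*

$$R_i^{\log}\le\log\frac1{\pi_i}+a,\qquad R_i^\varphi\le\frac12\Big(\log\frac1{\pi_i}+b\Big).$$

*(ii) $e^{-a}+Le^{-b}\le1$.*

*Proof.* Given (ii), apply Theorem 4 with $\alpha_i=\pi_ie^{-a}$ and $\beta_i=L\pi_ie^{-b}$. Given (i), take $\pi$ uniform. Theorem 7 gives $e^{-a}+L(1-1/N)e^{-b}\le1$. Let $N\to\infty$. ∎

This marks how far Proposition 4 of [G] can be extended. At the Bayes price, $\sum_i\alpha_i=1$, and (2) excludes every finite CRPS price, even for two chains. Under a uniform prior, a pool that concedes $a>0$ extra nats must pay at least $\frac12\log((N-1)/a)$ under ordinary CRPS.

The two bounds are close even for small pools. Take seven chains, as in [G], with log-score price $r$ and ordinary CRPS price $r/2$ against each. Then $r=\log14$ is achievable and $r<\log13$ is not.

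### 3.3 A budget is required

Theorem 7 uses long sequences. The order $\log L$ already appears within about $\log_2L$ rounds, by a version of the halving adversary for thresholds (Littlestone, 1988).

**Proposition 9 (No pool serves every coordinate).** *Let $N=2$ and $\varepsilon>0$. Against any pool there is a sequence of $T$ rounds after which $R_i^\varphi\ge T/8-\varepsilon$, for some chain $i$ and some link of budget $2^{T+1}$.*

*Proof.* Start with $A_1=[0,\frac12]$ and $A_2=[\frac12,1]$. Suppose first that point masses are allowed. In each round, chain $i$ forecasts the point mass at the midpoint of $A_i$.

If $P(\frac12)\le\frac12$, play the midpoint of $A_1$ and replace both intervals by their right halves. Then $R_1(x)$ grows by at least $\frac14$ on the new $A_1$, and $R_2(x)$ does not decrease on the new $A_2$.

Otherwise play the midpoint of $A_2$ and keep both left halves. Apart from endpoints, $R_2(x)$ grows by at least $\frac14$ on the new $A_2$, and $R_1(x)$ does not decrease on the new $A_1$.

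After $T$ rounds, some $i$ has $R_i(x)\ge T/8$ almost everywhere on $A_i$, an interval of length $2^{-T-1}$. Take the link with constant slope on $A_i$ and zero slope elsewhere.

Finally, run the same strategy with each point mass replaced by a forecast whose distribution function is within $\delta$ of it in $L^1$. The bound falls by at most $2^{T+2}T\delta$, and $\delta$ is arbitrary. ∎

## 4 Many scores

The CRPS literature studies one score at a time. Korotin et al. (2021) extend the bound of V'yugin and Trunov to integral losses. Their substitution rule does not depend on the weighting of thresholds, but the expert weights fed to it do. Berrisch and Ziel (2023) let the weights vary across quantile levels. Dhanuka et al. (2026) compete with the best fixed mixture on a bounded interval.

Several scores at once is the subject of Chernov and Vovk (2009), who remark that their method extends beyond binary outcomes. At $L=1$, the constants of Theorem 4 are the ones their method suggests. That theorem adds densities and a continuum of coordinates, and Theorem 7 adds the converse.

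The lower bound also has ancestors. Randomized outcomes with nearly agreeing experts appear in Haussler et al. (1998). The law of the champion is a switching prior of the Fixed Share kind (Herbster and Warmuth, 1998), which Adamskiy et al. (2016) show to be optimal for regret on time intervals. Our argument uses scores in place of starting times, by keeping each score inactive until its stage begins. This can be done with binary outcomes too.

Chernov and Vovk allow any continuous, proper, mixable losses $\lambda(q,\omega)$, with $q\in[0,1]$ and $\omega\in\{0,1\}$. Strict propriety is not required. A loss is *1-mixable* if, for all forecasts $\theta_j$ and probability weights $u_j$, some $q$ has $e^{-\lambda(q,\omega)}\ge\sum_ju_je^{-\lambda(\theta_j,\omega)}$ for both $\omega$. For $M$ such losses and $N$ experts, their algorithm has regret at most $\log(MN)$ against every expert under every loss.

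**Theorem 10 (The dependence on the number of scores is optimal).** *For every $M\ge1$ there are $M$ bounded, continuous, proper, 1-mixable binary losses with the following property. For every $N\ge2$, a strategy that guarantees regret at most $r$ against each of $N$ experts under each of these losses has*

$$r\ge\log\big(M(N-1)+1\big).$$

*Proof.* For $k=0,\dots,M-1$, let $J_k=[\frac{k+1}{M+2},\frac{M+1}{M+2}]$, and let $[q]_k$ be the point of $J_k$ nearest to $q$. Loss $k$ is the log loss of $[q]_k$. It is bounded and continuous. It is proper because $[\theta]_k$ minimizes $\operatorname{kl}(\theta,\cdot)$ over $J_k$. It is 1-mixable because $\sum_ju_j[\theta_j]_k$ lies in $J_k$.

Apply Lemma 6 with $K=M-1$ and every $w_{k,j}=e^{-r}$. In stage $k$ the experts forecast distinct constants $\theta_j\in(\frac{k+1}{M+2},\frac{k+2}{M+2})$, and the outcomes are $T$ Bernoulli$(\theta_{I_k})$ coins.

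The champion's loss has some index $l\le k$, and $\theta_{I_k}\in J_k\subseteq J_l$. Given the past and $I_k$, a forecast $q$ therefore gives the champion expected regret

$$\operatorname{kl}(\theta_{I_k},[q]_l)\ge\operatorname{kl}(\theta_{I_k},[q]_k).$$

The posterior average of the right side is at least that of $\operatorname{kl}(\theta_{I_k},\bar\theta_t)$. Lemma 5 gives (a) for large $T$.

Before stage $k$, every expert's forecast lies to the left of $J_k$, and so does the true bias. Under loss $k$ all experts act as the left endpoint of $J_k$, which is the optimal action. Thus $R_{k,j}$ is the same for every $j$ and has nonnegative expectation. This gives (b).

Lemma 6 now yields $e^{-r}\big(N+(M-1)(N-1)\big)\le1$. ∎

The gap to $\log(MN)$ is less than $\log\frac N{N-1}$, uniformly in $M$.

## 5 Conclusion

Admitting a chain can have a bounded price under the log score and CRPS together, provided the pool is not confined to mixtures. On $[0,1]$ and for integer budgets, the prices available for every prior are exactly those with $e^{-a}+Le^{-b}\le1$. A CRPS guarantee extends across coordinates of budget $L$ at a price of $\frac12\log L$, and it cannot extend to all coordinates.

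Two questions remain open. We have not determined the exact price for a fixed $N$, where the bounds differ by one chain's weight per score. We have also not determined the best constant on the real line.

## A The real line

Here outcomes are arbitrary real numbers, forecasts are finite densities that are locally bounded away from zero, and CRPS is integrated over $\mathbb R$. For a centre $c$, put

$$\Psi(x)=\max_iF_i(x)\ \ (x<c),\qquad\Psi(x)=\max_i\,(1-F_i(x))\ \ (x\ge c).$$

The chains have *width* at most $W$ if in every round some centre gives $\int\Psi\le W$.

For example, suppose each chain's quantiles obey $|y_u-y_{1/2}|\le\Lambda|\Phi^{-1}(u)|$, which is the conclusion of Lemma 1 of [G] for a Gaussian leaf. If the medians lie in an interval of length $D$, the width is at most $D+\Lambda\sqrt{2/\pi}$. The budget in [G] depends on the state, so a bound that is uniform over rounds is an added assumption.

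**Theorem 11 (Unbounded outcomes).** *Let the chains have width at most a known $W$, and let $\alpha_i,\beta_i>0$ with $\sum_i(\alpha_i+\beta_i)\le1$. Some pool guarantees, against every chain $i$, log-score regret at most $\log(1/\alpha_i)$ and CRPS regret at most $30\,W\log(1/\beta_i)$.*

*Proof.* Put $\eta=1/(30W)$. Fix a round and translate so that $c=0$. Let $a_i=\alpha_i\exp R_i^{\log}$, $b_i=\beta_i\exp(\eta R_i^{\mathrm{CRPS}})$, $V=\sum_i(a_i+b_i)$ and $g=\sum_ia_if_i$. Write

$$\Delta_i(P,y)=\mathrm{CRPS}(P,y)-\mathrm{CRPS}(F_i,y),\qquad S=\sum_ib_ie^{\eta\Delta_i}.$$

As in Theorem 4, it suffices to find a forecast with $g/p+S\le V$ everywhere.

*Truncation.* Define $\Delta_i^n$ and $S_n$ by integrating only over thresholds in $J=[-n,n]$. Lemma 3 gives a law $P_n$ on $J$ with density $g/(v_n-S_n)$, where $v_n\ge\int_Jg$. For large $n$ we have $\sum_ia_i\le\frac76v_n$. Let $Z(x)$ equal $P_n(x)$ for $x<0$ and $1-P_n(x)$ for $x\ge0$.

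*The pool's tails.* Let $W_+=\int_0^\infty\Psi$ and $U(y)=\int_0^yZ$. For $0<y<n$,

$$\partial_y\Delta_i^n=2(P_n(y)-F_i(y))\le2(\Psi(y)-Z(y)).$$

Since $S_n<v_n$ at $y=0$, it follows that $S_n\le v_n\exp\big(2\eta(W_+-U(y))\big)$ at $y$.

If $U$ reaches $W_++3W$, then beyond that point $S_n\le v_ne^{-1/5}\le\frac56v_n$. There the density is at most $6g/v_n$, and so $Z\le7\Psi$. Whether or not that level is reached, $U(n)\le8W_++3W$. Adding the same bound for the left side gives $\int Z\le14W$.

*The potential does not grow.* Let $m=Z+\Psi>0$ and $\mu=\int_Jm$, so that $\mu\le15W=1/(2\eta)$. Every $u$ between $P_n(x)$ and $F_i(x)$ has $u(1-u)\le m(x)$. Lemma 2 therefore applies at threshold $x$ with rate $\eta(x)=\eta\mu/m(x)$. Writing $\delta_i(x,y)$ for the integrand of $\Delta_i^n$, Jensen's inequality gives

$$e^{\eta\Delta_i^n(P_n,y)}\le\int_J\frac{m(x)}{\mu}\,e^{\eta(x)\delta_i(x,y)}\,dx .$$

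The right side has $P_n$-expectation at most one. Hence $v_n\le V$.

*The limit.* The laws $P_n$ have first absolute moment at most $14W$. Along a subsequence, $P_n\to P$ weakly and $v_n\to v\le V$. Their tails are at most $14W/|x|$, which is square integrable at infinity. Dominated convergence gives $\Delta_i^n(P_n,y)\to\Delta_i(P,y)$. The convergence is locally uniform, because these functions are 2-Lipschitz.

So (1) holds for $P$ on $\mathbb R$. The last step of Lemma 3 is local, and it gives $S<v$ everywhere. Then $p=g/(v-S)$ is a forecast with $g/p+S=v\le V$. ∎

## References

[G] The source manuscript, on conformal prediction as one operator in a grammar of composable transforms (2026). Its companion is P. Cotton, *Marginally useful: an information-gap identity in conformal prediction*, arXiv:2608.07479.

Adamskiy, D., Koolen, W. M., Chernov, A. and Vovk, V. (2016). A closer look at adaptive regret. *Journal of Machine Learning Research* 17.

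Allen, S., Ginsbourger, D. and Ziegel, J. (2023). Evaluating forecasts for high-impact events using transformed kernel scores. *SIAM/ASA Journal on Uncertainty Quantification* 11.

Berrisch, J. and Ziel, F. (2023). CRPS learning. *Journal of Econometrics* 237.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. *Algorithmic Learning Theory*. arXiv:0902.4127.

Dhanuka, S. et al. (2026). AdaWeather: adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics* 29.

Haussler, D., Kivinen, J. and Warmuth, M. K. (1998). Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory* 44.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning* 32.

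Korotin, A., V'yugin, V. and Burnaev, E. (2021). Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. *Pattern Recognition*. arXiv:1912.07048.

Levin, L. A. (1976). Uniform tests of randomness. *Soviet Mathematics Doklady* 17.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

V'yugin, V. and Trunov, V. (2019). Online learning with continuous ranked probability score. arXiv:1902.10173.
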